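# A Short Proof of Privacy and Byzantine-Resilience for Amended ByITFL and LoByITFL

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a federator aggregates model updates that users wish to keep private and that some users may corrupt. ByITFL and LoByITFL were proposed to solve both problems with information-theoretic privacy. We give a short, self-contained proof of their main theorems, after a necessary correction. As specified, both schemes reveal the norms of the quantized updates, and we show that this violates the claimed privacy. We keep their secret sharing machinery and aggregation rule, and amend what is computed and opened.

We assume synchronous private channels, broadcast, and a federator that follows the protocol. With $B$ Byzantine users, $P$ dropouts, privacy threshold $T$ and packing parameter $M$, amended ByITFL is always correct for $N\ge 2B+2(M+T-1)+P+1$ users. Amended LoByITFL uses a trusted dealer and, for $N\ge B+T+P+1$, errs with probability at most $B/p$ over $\mathbb F_p$. In each iteration, both are perfectly private against any fixed coalition of at most $T$ users that includes all users who deviate from the protocol. If the federator joins the coalition, it learns only the output. The original communication bounds are not claimed.

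## 1 Introduction

Federated learning trains a model on data that stays with its owners. In each iteration the users compute updates and a federator combines them. An individual update can expose its owner's data, so the federator should see only the aggregate. Yet it must also limit the influence of Byzantine users, whose updates it cannot inspect.

The thesis [Src], which we call the source, presents two schemes for this task. Both weight each update by a degree-$k$ polynomial of its similarity to a reference update. Its Theorem 1 asserts privacy and Byzantine-resilience of ByITFL for
$$N\ge 2B+(k+1)(M+T-1)+P+1.$$
Its Theorem 2 asserts the same of LoByITFL, which uses a trusted third party (TTP), for $N\ge B+T+P+1$.

**These theorems are false for the schemes exactly as specified.** The federator reconstructs the squared norm of each quantized update, and this norm depends on the update (Section 4.5). We therefore prove them for amended schemes, with three changes listed in Section 4. We obtain the source's privacy equations, under the corruption model made explicit in Section 3.3, throughout its range of $N,B,T,P,M$ and $k\ge1$. For ByITFL the factor $k+1$ improves to $2$.

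The source reduces privacy, by entropy expansions, to the independence of all exchanged messages from the updates. It imports that independence from results on coded computing, verifiable secret sharing, re-randomization and Beaver triples. We replace the expansions and the imported results by one identity. For a fixed coalition, every sharing polynomial splits as
$$F=F^\circ+Z_s .$$
The part $Z_s$ carries the secret $s$ and vanishes at the coalition's points. For a freshly dealt sharing, the noise $F^\circ$ is independent of $s$. So we may give the coalition all the noise in advance. It then knows its own shares, and opening a sharing tells it only the secret. The whole argument uses polynomial interpolation and the fact that a translate of a uniform variable is uniform.

## 2 Related Work

### 2.1 Byzantine-Resilient Secure Aggregation

The aggregation rule is a polynomial version of FLTrust [CFLG20]. ByITFL and LoByITFL are due to Xia, Hofmeister, Egger and Bitar [XHEB24a, XHEB24b], and both papers contain the step that opens the norms. The later version [XHEB25] allows the federator to collude with users, as we do. It and [XHEB24a] state the ByITFL threshold with the factor $k+2$. We do not treat the convergence, cost or packed LoByITFL results of [XHEB25].

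### 2.2 Secret Sharing based Multi-Party Computation

The building blocks below are known. Bivariate verifiable sharing, sub-sharing and syndrome correction come from [BGW88], and Lagrange recombination from [GRR98]. Asharov and Lindell [AL17] give a full proof by simulating and composing subprotocols, which also covers the harder case of up to a third of the parties being corrupt. Our dealing procedure is the symmetric variant of [CDM00]; see [FM02] for a linear-algebraic analysis of such procedures. Packed sharing appears in [FY92, YLR+19], and triples and authenticated shares in [Bea92, BDOZ11]. General computation with separate corruption thresholds is studied in [FHM98, HLMR11].

Changing a secret by adding a polynomial that vanishes on the coalition is also standard [CDN15]. Kim et al. [KPKK26] recently used it to couple executions gate by gate against passive adversaries. Our privacy property resembles the input independence and output simulation of [HKO+18]. Our contribution is the counterexample, the amendment, and a proof that applies this splitting once to the entire execution of either scheme.

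## 3 System Model and Preliminaries

We write $[N]=\{1,\dots,N\}$, $x_{\mathcal S}=(x_i)_{i\in\mathcal S}$, and $\mathbb F=\mathbb F_p$ for a prime $p$.

### 3.1 System Model

The federator is party $0$ and the users are parties $1,\dots,N$. They communicate in synchronous rounds over private authenticated channels and a broadcast channel. We consider one iteration, with global model $\mathbf w$.

Party $i$ holds a dataset $D_i$, in which we include its coins for sampling and rounding. From $(D_i,\mathbf w)$ it computes a nonzero update $\mathbf g_i\in\mathbb R^d$. It rounds each entry of $q\,\mathbf g_i/\|\mathbf g_i\|$ stochastically to a neighboring integer and obtains $\bar{\mathbf g}_i\in\{-q,\dots,q\}^d$. We call $(D_0,\dots,D_N,\mathbf w)$ *the data*. Its joint distribution is arbitrary.

### 3.2 Preliminaries

#### 3.2.1 The Aggregation Rule

For a tolerance $0<\varepsilon\le1$, the valid updates form the set
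$$\Omega=\{\mathbf x\in\{-q,\dots,q\}^d:\ |\,\|\mathbf x\|^2-q^2|<\varepsilon q^2\}.$$
Note that $\mathbf 0\notin\Omega$. Let $h$ be the discriminator polynomial, of degree $k\ge1$, scaled to have integer coefficients. For $\mathbf x_0=\bar{\mathbf g}_0$ and submitted vectors $\mathbf x_1,\dots,\mathbf x_N$, the source's rule is
$$(\Sigma_1,\boldsymbol\Sigma_2)=\sum_{i\in[N]:\ \mathbf x_i\in\Omega}h(\langle\mathbf x_0,\mathbf x_i\rangle)\,(1,\mathbf x_i),\qquad \mathbf g=\|\mathbf g_0\|\,\frac{\boldsymbol\Sigma_2}{\Sigma_1}.\tag{3.1}$$
We set $\mathbf g=\bot$ if $\Sigma_1=0$. As in the source, $p$ is large enough to exclude wrap-around: $q$ and all possible entries of $(\Sigma_1,\boldsymbol\Sigma_2)$ are below $p/2$ in absolute value. We identify such integers with elements of $\mathbb F$.

#### 3.2.2 Linear Secret Sharing

Let $\Delta=M+T-1$ and $p\ge N+M$. Fix distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_M\in\mathbb F$. A user is *active* if it is not Byzantine and has not yet dropped out.

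A *sharing* is a polynomial $F$ of degree at most $\Delta$ such that each active user $j$ holds $F(\alpha_j)$. Its *secret* is
$$\sigma(F)=(F(\beta_1),\dots,F(\beta_M)).$$
We identify a scalar $c$ with $(c,\dots,c)$. A public $s\in\mathbb F^M$ has the public sharing $\hat s$, its interpolant of degree less than $M$. Linear combinations of sharings are computed locally.

A *table* is a symmetric polynomial $S(X,Y)$ of degree at most $\Delta$ in each variable. Its $j$-th *row* is $S(\alpha_j,Y)$, and its secret is that of $S(X,\beta_1)$.

Fix $\mathcal T\subseteq[N]$ with $|\mathcal T|\le T$. Let $Z_s$ be the polynomial of least degree with $\sigma(Z_s)=s$ and $Z_s(\alpha_j)=0$ for all $j\in\mathcal T$. Put $Z=Z_{(1,\dots,1)}$. For a sharing $F$ or a table $S$ with secret $s$, define the *noise* by
$$F^\circ=F-Z_s,\tag{3.2}$$
$$S^\circ=S-\big[Z_s(X)Z(Y)+Z(X)Z_s(Y)-s_1Z(X)Z(Y)\big].\tag{3.3}$$

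**Lemma 1 (Splitting).**

1. The map $F\mapsto F^\circ$ is linear, and $F(\alpha_j)=F^\circ(\alpha_j)$ for $j\in\mathcal T$. The noise and the secret together determine $F$.
2. The tables $S$ and $S^\circ$ have the same rows for $j\in\mathcal T$, and $S^\circ(X,\beta_1)$ is the noise of $S(X,\beta_1)$.
3. If a sharing or table is uniform among those with secret $s$, its noise is uniform among those with secret $0$.

*Proof.* The polynomial $Z_s$ interpolates at most $\Delta+1$ values, so it has degree at most $\Delta$ and is linear in $s$. This gives 1. The bracket in (3.3) is symmetric, vanishes at $X=\alpha_j$ for $j\in\mathcal T$, and equals $Z_s(X)$ at $Y=\beta_1$. This gives 2. Subtracting a fixed polynomial with secret $s$ is a bijection from those with secret $s$ to those with secret $0$. This gives 3. ∎

By part 3, we may assume that an honest dealer draws its noise before the execution and adds the other term when its secret becomes available. This leaves the distribution of the execution unchanged.

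#### 3.2.3 Error Correction

**Lemma 2.** Let $\deg W\le m$ and $N\ge2B+m+P+1$. Suppose values are given at some of the points $\alpha_j$, of which at least $N-B-P$ agree with $W$ and at most $B$ do not. Then $W$ is the only polynomial of degree at most $m$ that matches at least $N-B-P$ of them.

*Proof.* Any such polynomial agrees with $W$ at $N-2B-P\ge m+1$ or more points. ∎

### 3.3 Threat Model and Defense Goals

The federator follows the protocol. A fixed set of at most $B$ Byzantine users may deviate arbitrarily. At most $P$ other users fall silent, each from a round fixed in advance.

*Byzantine-resilience.* The sharing step must fix inputs $\mathbf x_i$ for which the federator then obtains (3.1). We require $\mathbf x_i=\bar{\mathbf g}_i$ for users still active after that step, and $\mathbf x_i\in\{\bar{\mathbf g}_i,\mathbf 0\}$ for earlier dropouts. Here $B$ may exceed $T$. The Byzantine users may know all the data, but not the federator's authentication keys in LoByITFL.

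*Privacy.* Let $\mathcal M_{\mathcal C}$ denote the messages received by a set $\mathcal C$ of parties. The source requires, for $|\mathcal T|\le T$,
$$I(\mathbf g_{[N]\setminus\mathcal T};\ \mathbf g_{\mathcal T},\mathcal M_{\mathcal T}\mid D_{\mathcal T},\mathbf w)=0,\tag{3.4}$$
$$I(\mathbf g_{[N]\setminus\mathcal T};\ \mathbf g_0,\mathcal M_{\{0\}}\mid D_0,\mathbf w,\mathbf g)=0.\tag{3.5}$$
A deviating user can send whatever it knows to an observer, so any privacy statement must count it among the observers. Thus (3.4) is understood with the deviating users inside $\mathcal T$. Equation (3.5) is understood with users who follow the protocol, on arbitrary and possibly poisoned updates.

We prove a stronger property, which also covers a federator helped by deviating users. A *coalition* $\mathcal C$ consists of a set $\mathcal T$ of at most $T$ users, including all who deviate, and possibly the federator. Its members act on their pooled datasets, coins and received messages. Let $\mathbf y$ be the secret opened to the federator in the final step.

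> **(P)** For every coalition $\mathcal C$ and every strategy, there is a random variable $E$, independent of the data, such that $\mathcal M_{\mathcal C}$ is a function of $(E,D_{\mathcal C},\mathbf w)$ if $0\notin\mathcal C$, and of $(E,D_{\mathcal C},\mathbf w,\mathbf y)$ if $0\in\mathcal C$.

Taking $\mathcal C=\mathcal T$ gives (3.4): once $(D_{\mathcal T},\mathbf w)$ is fixed, $(\mathbf g_{\mathcal T},\mathcal M_{\mathcal T})$ depends on $E$ alone. When nobody deviates, $\mathbf y$ will be a function of the data that is determined by $(\mathbf g_0,\mathbf g)$. Taking $\mathcal C=\{0\}$ then gives (3.5) in the same way.

## 4 Main Result

Let $\Phi(\mathbf x_0,\dots,\mathbf x_N)\in\mathbb F^{d+1}$ be the integer vector $(\Sigma_1,\boldsymbol\Sigma_2)$ in lowest terms, with positive first entry. Set $\Phi=\mathbf 0$ if $\Sigma_1=0$ or if $\mathbf x_0$ has an entry outside $\{-q,\dots,q\}$. Given $\mathbf g_0$, the values $\Phi$ and $\mathbf g$ determine each other. Every function over a finite field is a polynomial, so we can fix a circuit of affine operations and products that computes $\Phi$.

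Both amended schemes follow the source's five steps.

- **A.** Every party normalizes and quantizes its update.
- **B.** Every party shares its quantized update.
- **C, D.** The users evaluate $\Phi$ on the shares, which performs both validation and aggregation.
- **E.** The result $\mathbf y$ is opened to the federator, who computes $\mathbf g$.

This differs from the source in three ways.

1. Validation stays on the shares, so no norm is opened. It also tests the range of each entry, which a norm computed modulo $p$ does not bound.
2. The source opens $(\lambda\Sigma_1,\lambda\boldsymbol\Sigma_2)$ for a random $\lambda$. We use the factor that reduces the vector to lowest terms, and so need no separate treatment of $\lambda=0$.
3. The federator shares $\bar{\mathbf g}_0$ instead of broadcasting it. This makes (3.4) hold even when $D_0$ is correlated with the users' datasets.

It remains to say how each scheme shares, opens and multiplies.

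### 4.1 ByITFL

The source takes verifiable sharing and re-randomization from the literature. We specify and prove the versions used here. Assume $N\ge2B+2\Delta+P+1$.

**Dealing a secret $s\in\mathbb F^M$.**

1. The dealer picks a uniform table $S$ with secret $s$ and sends each user $j$ its row $f_j$. A missing or malformed row is read as $0$.
2. Each user $j$ sends $f_j(\alpha_l)$ to each user $l$. If $l$ receives a value other than $f_l(\alpha_j)$, it broadcasts a complaint, and the dealer must broadcast $S(\alpha_j,\alpha_l)$.
3. A user whose unpublished row contradicts a broadcast of the dealer objects publicly. The dealer must broadcast that row, and the user adopts it. This repeats until there is no new objection, hence at most $N$ times.
4. If the dealer fails to give a well-formed answer, or its broadcasts contradict each other, all shares are set to $0$. Otherwise user $j$'s share is $f_j(\beta_1)$.

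Here a contradiction means two different values for some $S(\alpha_j,\alpha_l)=S(\alpha_l,\alpha_j)$.

**Opening.** The users send their shares to the federator, who decodes by Lemma 2.

**Multiplying sharings $F$ and $G$.** Let $W=FG$.

1. Each user $j$ deals the scalar $W(\alpha_j)$, producing $F_j$. Afterwards the users announce their presence by broadcast. Let $J$ be the set of those who do, $L$ its first $2\Delta+1$ members, and $(\ell_l)_{l\in L}$ the Lagrange basis for the points $\alpha_L$.
2. For each $j\in J$, the users open $F_j-\sum_{l\in L}\ell_l(\alpha_j)F_l$.
3. The federator finds and broadcasts the errors $e_j=\sigma(F_j)-W(\alpha_j)\in\mathbb F^M$ for $j\in J$.
4. For $m\in[M]$, the users form $H_m=\sum_{l\in L}\ell_l(\beta_m)(F_l-\hat e_l)$.

**Lemma 3.** Dealing always produces a sharing. For a non-Byzantine dealer this sharing is $S(X,\beta_1)$, or possibly $0$ if the dealer drops out. In a multiplication, the federator can find the errors, and $H_m$ shares the scalar $F(\beta_m)G(\beta_m)$.

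*Proof.* Suppose the shares are not set to $0$. Then any two active users end with $f_j(\alpha_l)=f_l(\alpha_j)$. If both rows were published, this is checked in step 4. If exactly one was, the other user would have objected to a mismatch. If neither was, a mismatch would have caused a complaint, whose answer would have made one of them object.

Choose a set $A$ of $\Delta+1$ active users, and coefficients $c_l$ with $f(\beta_1)=\sum_{l\in A}c_lf(\alpha_l)$ whenever $\deg f\le\Delta$. The share of an active user $j$ is
$$f_j(\beta_1)=\sum_{l\in A}c_lf_j(\alpha_l)=\Big(\sum_{l\in A}c_lf_l\Big)(\alpha_j).$$
So the shares lie on one polynomial of degree at most $\Delta$. A non-Byzantine dealer sends only true rows and values, which gives the second claim.

In a multiplication, therefore, $e_j=0$ for every non-Byzantine $j\in J$. Since $\deg W\le2\Delta$, we have $W=\sum_{l\in L}W(\alpha_l)\ell_l$. Hence $W$ cancels from the opened secrets, which are
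$$e_j-\sum_{l\in L}\ell_l(\alpha_j)e_l,\qquad j\in J.\tag{4.1}$$
In each of the $M$ coordinates, these are the values of the polynomial $-\sum_l e_l\ell_l$ with errors $e_j$. Lemma 2 for degree $2\Delta$ recovers this polynomial, and so the errors. Finally, $F_l-\hat e_l$ shares $W(\alpha_l)$, so $H_m$ shares $W(\beta_m)$. ∎

In Step B, each party deals its update in blocks of $M$ entries, padding with zeros if needed. Multiplication by $G=1$ turns each block into $M$ scalar sharings. The circuit for $\Phi$ is evaluated on these, using $H_1$ for each product.

### 4.2 Theoretical Analysis of ByITFL

**Theorem 1.** In the model of Section 3, let $N\ge2B+2(M+T-1)+P+1$. Then amended ByITFL

1. satisfies (P), and hence (3.4) and (3.5) as understood in Section 3.3, and
2. is Byzantine-resilient with probability $1$.

In particular, this holds if $N\ge2B+(k+1)(M+T-1)+P+1$.

*Proof.* **(Privacy)** Let $E$ consist of the coalition's coins and the noises $S^\circ$ of all tables dealt by parties outside $\mathcal C$. By Lemma 1(3), these can be drawn in advance, independently of the data. Call a quantity *known* if it is a function of $(E,D_{\mathcal C},\mathbf w)$.

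We show by induction along the execution that, before Step E, all messages to and from $\mathcal C$, all broadcasts, and the noise of every sharing are known. Messages from $\mathcal C$ are determined by what it already holds. Linear operations preserve the claim by Lemma 1(1). Three cases remain.

*A party outside $\mathcal C$ deals.* Non-Byzantine users never object and never complain about one another. So every value sent to $\mathcal C$ from outside, or broadcast by the dealer, belongs to a row indexed by $\mathcal T$. A complaint from outside $\mathcal C$ is decided by comparing a message from $\mathcal C$ with such a value. By Lemma 1(2), $S^\circ$ determines these rows and the noise of the resulting sharing. If the dealer's silence makes the rows or the sharing zero, that is known too.

*A member of $\mathcal C$ deals.* The other users act deterministically on what they receive in this dealing, all of which originates from $\mathcal C$. So all messages, and the entire resulting sharing, are known.

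*The users multiply.* The dealings are covered above. For a Byzantine $j\in J$, both $F_j$ and $W(\alpha_j)=F^\circ(\alpha_j)G^\circ(\alpha_j)$ are known, so $e_j$ is known. All other errors are zero. Thus the opened sharings have known secrets (4.1) and known noise. By Lemma 1(1), they are known in full, together with every share sent to the federator.

In Step E only the federator receives messages. The opened sharings are determined by their noise and $\mathbf y$. This proves (P).

**(Byzantine-resilience)** By Lemma 3, Step B fixes inputs of the required form, and each later operation gives a sharing of the correct value. By Lemma 2, the federator decodes $\mathbf y=\Phi(\mathbf x_0,\dots,\mathbf x_N)$, which yields $\mathbf g$. ∎

### 4.3 LoByITFL

Here $M=1$, so sharings have degree at most $T$. The operations are those of the source.

**Pre-processing phase.** The TTP picks independent uniform masks $\mathbf r_0,\dots,\mathbf r_N\in\mathbb F^d$ and gives $\mathbf r_i$ to party $i$. For each product in the circuit it picks fresh uniform $a,b\in\mathbb F$. It shares every mask entry, and every $a$, $b$ and $ab$, by a fresh uniform sharing.

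The TTP also picks a uniform key $\kappa\in\mathbb F$. Each share $s$ is delivered with a tag $\tau=\kappa s+\mu$, where $\mu$ is a fresh uniform key. The federator receives all the keys.

**Training phase.** Party $i$ broadcasts $\bar{\mathbf g}_i-\mathbf r_i$, and the users add this to the sharing of $\mathbf r_i$. Without a well-formed broadcast, they use the zero sharing.

To multiply shared values $x$ and $x'$, the users open $x-a$ and $x'-b$. The federator broadcasts both, and the users apply the identity
$$xx'=(x-a)(x'-b)+(x-a)\,b+(x'-b)\,a+ab.\tag{4.2}$$

Every sharing is therefore a public combination $c+\sum_\nu c_\nu F_\nu$ of the TTP's sharings. To open it, a user sends its share $s$ and the tag $\tau=\sum_\nu c_\nu\tau_\nu$. With that user's keys $\mu_\nu$, the federator tests
$$\tau=\kappa(s-c)+\sum_\nu c_\nu\mu_\nu.\tag{4.3}$$
It permanently ignores any user who fails, and interpolates from the first $T+1$ accepted shares. Active users always pass, so enough shares are available when $N\ge B+T+P+1$.

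### 4.4 Theoretical Analysis of LoByITFL

**Theorem 2.** In the model of Section 3 with a TTP, let $N\ge B+T+P+1$. Then amended LoByITFL

1. satisfies (P), and hence (3.4) and (3.5) as understood in Section 3.3, and
2. is Byzantine-resilient except with probability at most $B/p$, and always correct if nobody deviates.

The source's proof likewise allows a small probability of forging a tag.

*Proof.* **(Privacy)** Let $E_0$ consist of the coalition's coins and masks, all the keys, and the noises of all the TTP's sharings. By Lemma 1(1), $E_0$ determines everything that $\mathcal C$ receives from the TTP.

List as $\rho_1,\rho_2,\dots$, in order of use, the mask entries used by parties outside $\mathcal C$ and the values $a,b$ of the triples. These are independent and uniform. By Lemma 1(3), this list, $E_0$ and the data are mutually independent.

The first use of $\rho_t$ is to broadcast or open $u_t=v_t-\rho_t$, where $v_t$ is an input entry or the secret of a factor. Until then, $\rho_t$ affects neither the coalition's view nor any message of the training phase. So $v_t$ is determined by the data, $E_0$ and $\rho_1,\dots,\rho_{t-1}$, and $u_t$ is uniform given all of these. It follows that $E=(E_0,u_1,u_2,\dots)$ is independent of the data.

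Define *known* as before and induct along the execution. The input broadcasts are known. Every sharing is a combination of the TTP's sharings with known coefficients, so its noise is known. Every secret opened before Step E is some $u_t$. Hence the opened sharing is known by Lemma 1(1), and the active users' tags are known by (4.3). The Byzantine users' messages and the federator's reply are then known as well. Step E requires only $\mathbf y$ in addition, and only the federator receives its messages. This proves (P).

**(Byzantine-resilience)** Consider an ideal execution with the same coins, in which the federator is told the correct pair $(s,\tau)$ of each user and discards a user at its first incorrect pair. All openings are then correct, and (4.2) gives $\mathbf y=\Phi(\mathbf x_0,\dots,\mathbf x_N)$. Here $\mathbf x_i$ is party $i$'s broadcast plus $\mathbf r_i$, or $\mathbf 0$ if it made no well-formed broadcast.

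The messages of the users in the ideal execution are independent of $\kappa$, because each dealt tag is masked by its own $\mu$ and the ideal federator uses no keys. An incorrect pair $(s+\delta,\tau+\delta')$, with $(\delta,\delta')\ne(0,0)$, satisfies (4.3) only if $\delta'=\kappa\delta$. So a given user's first incorrect pair would pass with probability at most $1/p$. Unless this happens for one of the at most $B$ Byzantine users, the real and ideal executions coincide. ∎

### 4.5 Leakage of the Original Normalization Check

The source's proofs argue that $\|\bar{\mathbf g}_i\|^2$ is independent of the updates because it lies in a short interval. This step fails.

**Proposition 1.** Let $N,d\ge2$ and $\varepsilon q>2$, and let $h$ be positive on positive arguments. Any scheme that computes (3.1) and reveals every $\|\bar{\mathbf g}_i\|^2$ to the federator violates (3.5) for some distribution of the data, even if all users are honest.

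The source's choices, $q=1024$, $\varepsilon=0.02$ and a cubic with positive coefficients, meet these conditions.

*Proof.* Take the unit vectors
$$\mathbf u=(1,0,\dots,0),\qquad \mathbf v=\big(\sqrt{1-q^{-2}},\ q^{-1},0,\dots,0\big).$$
A fair coin, independent of $D_0$, $\mathbf w$ and all rounding coins, sets $(\mathbf g_1,\mathbf g_2)$ to $(\mathbf u,\mathbf v)$ or $(\mathbf v,\mathbf u)$. All other updates, including $\mathbf g_0$, equal $\mathbf u$.

The quantization of $\mathbf u$ has squared norm $q^2$. That of $\mathbf v$ is $(q,1,0,\dots,0)$ or $(q-1,1,0,\dots,0)$, with squared norm $q^2+1$ or $q^2-2q+2$. Neither equals $q^2$. All these vectors lie in $\Omega$, and $\Sigma_1>0$.

Rule (3.1) is symmetric in the users, so $(D_0,\mathbf w,\mathbf g)$ is independent of the coin. But $\|\bar{\mathbf g}_1\|^2$ determines the coin. For $1\notin\mathcal T$, the mutual information in (3.5) is therefore one bit. ∎

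### 4.6 Complexity Analysis

The circuit for $\Phi$ can be chosen of size polynomial in $N,d,k,q$ and $\log p$. For an input entry $t$ and $c\in\{-q,\dots,q\}$, the indicator of $t=c$ is $1-(t-c)^{p-1}$, which takes $O(\log p)$ products. Linear combinations of these indicators give the range test and the binary digits of a valid entry. The rest is polynomial-time integer arithmetic, whose Boolean gates are simulated by $\mathrm{NAND}(u,v)=1-uv$.

Both amended schemes thus have polynomial communication cost. We do not claim the sharper bounds of the source's Propositions 1 and 2, which are separate from its two theorems.

## 5 Conclusion

ByITFL and LoByITFL as specified leak information through their normalization check. With the amendments of Section 4, and in the model of Section 3, the claimed privacy and resilience hold at the claimed thresholds. The threshold of ByITFL no longer depends on the degree of the discriminator. Both privacy proofs give the coalition all the noise and then inspect the opened secrets. Before the output, these depend only on the coalition's own errors in ByITFL, and are uniformly masked in LoByITFL. Recovering the original communication costs without the leak is left open.
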